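# MINIMAX RATES IN WICKSELL'S CORPUSCLE PROBLEM FROM EXPOSED TANGENT POINTS IN ONE DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Poisson-grain model of spheres with bounded diameters in $\mathbb R^{d+1}$ is cut by a hyperplane. The diameter distribution function $F$, Hölder continuous of order $\alpha\in(0,1]$, is to be estimated in the supremum norm. The data are the exposed tangent points of the section, in one direction and in a cube of volume $N$, and an approximation of the covariance about which only an error bound $N^{-1/2+o(1)}$ is known. For $\alpha>1/2$, Heinrich and Werner obtained from such data rates slower than $N^{-1/(3d+6)}$. We determine the minimax rate. It is $(\log N/N)^{\alpha/(2\alpha+2)}$ for $d=1$, and $N^{-\alpha/(d+1+\alpha)}$ for $d\ge2$, $\alpha<1$. For $\alpha=1$ it is $(\log^2N/N)^{1/4}$ if $d=2$ and $(\log N/N)^{1/(d+2)}$ if $d\ge3$. For $d\ge2$ it is attained from the tangent points alone. The lower bound rests on an inequality between the laws of two tangent point processes which holds at every intensity.

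2020 Mathematics Subject Classification: 60D05, 60G55, 62C20, 62G05.

Keywords: Poisson-grain model, exposed tangent points, stereology, minimax lower bound, interval censoring.

## 1. Introduction and Notation

Wicksell's corpuscle problem concerns a stationary system of solid spheres in $\mathbb R^{d+1}$, $d\ge1$, which is seen only in its section with a hyperplane, identified with $\mathbb R^d$. Let $\mu$ be the intensity of the centres, $F$ the distribution function (DF) of the diameters and $\Delta$ their mean. The section spheres have intensity $\lambda=\mu\Delta$. Their diameter DF $G$ and its density $g$ satisfy

$$\lambda(1-G(t))=\mu\int_t^\infty\sqrt{s^2-t^2}\,dF(s),\qquad \lambda g(t)=\mu t\int_t^\infty\frac{dF(s)}{\sqrt{s^2-t^2}},\tag{1.1}$$

see [15] and [7]. For continuous $F$ the inverse relation is

$$V(s):=\int_s^\infty\frac{dG(t)}{\sqrt{t^2-s^2}}=\frac{\pi}{2\Delta}(1-F(s)),\qquad s\ge0.\tag{1.2}$$

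Estimation from a sample of section diameters is well understood. Optimal pointwise rates and efficient estimators were found by Groeneboom and Jongbloed [5], Golubev and Levit [4], and Gili, Jongbloed and van der Vaart [3]. We consider overlapping spheres under

**Condition (Poi).** The centres form a stationary Poisson process, and the diameters are independent marks with DF $F$.

The section is then a Poisson-grain model (PGM) $\Xi\subset\mathbb R^d$. It is observed in $W_n=[0,n]^d$, and we put $N=n^d$.

The method of exposed tangent points records those lowest points of the grains, in a fixed direction, that no other grain covers. Molchanov and Stoyan [12] computed the second-order characteristics of this point process, and Heinrich and Werner [6] proved central limit theorems for a kernel estimator of $G$ based on them. Molchanov and Chiu [11] discuss applications, with nonstationary models, in which only these points are observable. When radii can be read from the boundary of $\Xi$, Hug, Last, Pawlas and Weil [8] estimate $G$ at the rate $N^{-1/2}$. The tangent point method needs no such measurements.

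The closest earlier work is that of Heinrich and Werner [7], who apply the method to Wicksell's problem. For bounded diameters, and $F$ Hölder continuous of an order above $1/2$, they prove the almost sure uniform rate $a_n^{1/3}$. Here $a_n=b_n^{d\beta/2}|\log b_n|^{1/2}$ is the rate for $G$ in their Theorem 4.1, with $nb_n^{1+\beta}\to\infty$ and $0<\beta\le2/d$. These rates are slower than $N^{-1/(3d+6)}$ for $F$ and $N^{-1/(d+2)}$ for $G$. We know of no earlier minimax lower bound for the method.

Our goal is to find how far these two rates can be improved with the same data. For planar sections and Lipschitz continuous $F$, for example, $N^{-1/12}$ improves to the minimax rate $N^{-1/4}\sqrt{\log N}$.

The main difficulty is the lower bound. It must cover all statistics of the tangent points, whose likelihood is intractable. Disclosing the covered tangent points, and which sphere covers which point, would turn the problem into interval censoring with arbitrarily close inspection times. But such censoring carries an extra logarithmic factor of information, see Birgé [1]. We avoid this factor by averaging each diameter jointly with the position of the last point that its sphere covers.

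Section 2 introduces the estimators and ends with the main results. Section 3 contains the information inequality, and Section 4 contains deviation bounds for sums over pairs of tangent points. The main results are proved in Section 5, and Section 6 discusses their scope.

We write $B_d(x,r)$ for a closed ball, $|\cdot|$ for Lebesgue measure and $\|\cdot\|_\infty$ for the supremum norm. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $d$, the parameter class, fixed auxiliary functions and the moment order $p$. A quotient with zero denominator is set to zero.

## 2. Preliminaries and Main Results

We normalize the bound on the diameters to $1$ and fix $0<\alpha\le1$, $H>1$ and $0<\mu_-<\mu_+<\infty$.

**Condition (H$_\alpha$).** We have $\mu_-\le\mu\le\mu_+$, $F(0)=0$, $F(1)=1$ and $F(t)-F(s)\le H(t-s)^\alpha$ for $s<t$.

Let $\Theta$ be the set of these pairs $\theta=(\mu,F)$. It is compact in the metric $|\mu-\mu'|+\|F-F'\|_\infty$, and $\Delta\asymp\lambda\asymp1$ on $\Theta$.

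Fix a unit vector $u\in\mathbb R^d$. The sphere with tangent point $x$ and diameter $t$ is $K(x,t)=B_d(x+tu/2,t/2)$. Under Condition (Poi) the pairs $(x,t)$ form a Poisson process $\eta$ on $\mathbb R^d\times(0,1)$ with intensity $\lambda\,dx\,G(dt)$. We call the first components the points of $\eta$. We often use Mecke's formula

$$\mathsf E\sum_{(x,t)\in\eta}f(x,t,\eta\setminus\{(x,t)\})=\lambda\iint\mathsf Ef(x,t,\eta)\,dx\,G(dt),\qquad f\ge0,$$

and its version for pairs, see [9, Chapter 4].

Put $\tau(z)=\|z\|^2/\langle u,z\rangle$ if $\langle u,z\rangle>0$, and $\tau(z)=\infty$ otherwise. Then $\|z\|\le\tau(z)$, and a point $y\ne x$ lies in $K(x,t)$ exactly when $\tau(y-x)\le t$. The exposed tangent points are

$$\Psi=\Psi(\eta)=\{y:\ y\text{ is a point of }\eta,\ \tau(y-x)>t\text{ for all }(x,t)\in\eta\}.$$

On the half-space $\langle u,z\rangle>0$ we use the coordinates

$$z=s\omega,\qquad s=\tau(z),\qquad dz=s^{d-1}ds\,\sigma(d\omega).\tag{2.1}$$

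Here $\omega=\langle u,e\rangle e$ with $e=z/\|z\|$, and the finite measure $\sigma$ is the image of $\langle u,e\rangle^d\,de$ on the unit hemisphere.

Let $C(z)=\mathsf P(o\in\Xi,z\in\Xi)$ be the covariance, and put

$$q(z)=1-2C(o)+C(z)=\exp\Big\{-\lambda\int|B_d(o,t/2)\cup B_d(z,t/2)|\,G(dt)\Big\}.\tag{2.2}$$

The function $q(z)=q_0(\|z\|)$ is radial and Lipschitz continuous, uniformly on $\Theta$, and $e^{-2\lambda}\le q\le1$. The second-order product density of $\Psi$ is

$$\varrho(z)=\lambda^2q(z)G(\tau(z))\qquad\text{for }\langle u,z\rangle>0,\tag{2.3}$$

by Mecke's formula, see [12] and [7, Section 2].

Besides $\Psi$, the estimator in [7] uses the empirical covariance. This enters the proof there only through its almost sure uniform error $o(N^{-1/2}\log N)$ on compact sets [7, Theorem 3.2]. Accordingly, we fix a positive sequence $\varepsilon_n=N^{-1/2+o(1)}$ and call a function $\tilde C$ *admissible* for $\theta$ at stage $n$ if it satisfies

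**Condition (Cov).** The function $\tilde C$ is continuous on $B_d(o,3)$, and $\max_{B_d(o,3)}|\tilde C-C|<\varepsilon_n$.

The domain is no restriction, because $C$ is constant outside $B_d(o,1)$. A *tangent point estimator* is any estimator $\tilde F_n(\Psi\cap W_n,\tilde C)$ that is measurable in its first argument. It may ignore the second.

Define the rate $R_n=h^\alpha$, where

$$h=h_n=\begin{cases}(\log N/N)^{1/(2\alpha+2)},&d=1,\\ N^{-1/(d+1+\alpha)},&d\ge2,\ \alpha<1,\\ (\log^2N/N)^{1/4},&d=2,\ \alpha=1,\\ (\log N/N)^{1/(d+2)},&d\ge3,\ \alpha=1.\end{cases}\tag{2.4}$$

The four cases come from one relation. For $0<t\le3$ put $L(t)=1$ if $\alpha<1$, and $L(t)=\log(9/t)$ if $\alpha=1$. Substitution shows that

$$Nh^{2\alpha+2}\asymp\max_{h\le r\le1}r^{1+\alpha-d}L(r)\log(er/h).\tag{2.5}$$

Up to a constant factor, the maximum is attained at

$$r_n=1/4\ \text{ if }d=1,\qquad r_n=\sqrt h\ \text{ if }(d,\alpha)=(2,1),\qquad r_n=h\ \text{ otherwise}.\tag{2.6}$$

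Taking $r=1$ and $r=h$ in (2.5) gives

$$Nh^{2\alpha+2}\gtrsim1,\qquad Nh^{d+1+\alpha}\gtrsim1.\tag{2.7}$$

We now construct the estimators, for large $n$. They pool all pairs with the same value of $\tau$, whereas [7] uses pairs whose difference is close to a multiple of $u$. For bounded $f$ vanishing outside $\{z:\langle u,z\rangle>0,\ \|z\|\le3\}$ put

$$T_n(f)=(n-6)^{-d}\sum_{x\in\Psi\cap[3,n-3)^d}\ \sum_{y\in\Psi}f(y-x).$$

This is a function of $\Psi\cap W_n$ with mean $\int f\varrho$. The weight $w(t)=\int q(t\omega)\sigma(d\omega)$ is uniformly Lipschitz, and $w\asymp1$. For bounded $\phi$ with compact support in $(0,3]$, (2.1) and (2.3) yield

$$\mathsf ET_n\Big(\frac{\phi(\tau)}{\tau^{d-1}w(\tau)}\Big)=\lambda^2\int\phi(t)G(t)\,dt.\tag{2.8}$$

We need $w$ only up to a constant factor, and we estimate it in one of two ways.

**(a)** For $d\ge1$ put $\hat w(t)=\int(1-2\tilde C(o)+\tilde C(t\omega))\,\sigma(d\omega)$.

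**(b)** For $d\ge2$ we can instead use the pairs with $\tau\ge1$, for which the factor $G(\tau)$ in (2.3) equals $1$. Let $\gamma(v)=c_d(1-v^2)^{(d-3)/2}1_{(0,1)}(v)$, where $c_d$ is the surface measure of $S^{d-2}$. Put $\Gamma(s)=\int_0^s\gamma$, $\Lambda_t=(Nt^{d+1})^{1/2}$ and

$$f^{(t)}(z)=\frac{\min\{\gamma(\|z\|/t),\Lambda_t\}\,\|z\|}{t^{d+1}\,\Gamma(\|z\|)}\,1\{1\le\tau(z)<\infty\}.$$

Then set $\hat w(t)=T_n(f^{(t')})$ with $t'=\lceil Nt\rceil/N$.

Let $k\in C^\infty(\mathbb R)$ be a probability density supported in $[0,1]$, and put $A(x)=\int_0^\infty k(x-v)v^{-1/2}dv$. For $1\le j\le1/h$ set $l_j=(2j+1)h^2$ and

$$A_j(t)=l_j^{-1/2}A\Big(\frac{t^2-j^2h^2}{l_j}\Big),\qquad\phi_j=-A_j'\,1_{(0,2]}+A_j(2)\,1_{(2,3]}.$$

With $j(s)=\max\{1,\lfloor s/h\rfloor\}$, define

$$\hat V_j=T_n\Big(\frac{\phi_j(\tau)}{\tau^{d-1}\hat w(\tau)}\Big),\qquad\hat F_n(s)=1-\frac{\hat V_{j(s)}}{\hat V_1},\quad0\le s\le1,\tag{2.9}$$

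and truncate the values of $\hat F_n$ to $[0,1]$.

Conditions (Poi) and (H$_\alpha$) are assumed in the next three statements.

**Theorem 2.1.** *For every nonempty open set $O\subseteq\Theta$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and every tangent point estimator $\tilde F_n$ there exist $\theta=(\mu,F)\in O$ and a nonrandom $\tilde C$, admissible for $\theta$, such that*

$$\mathsf P_\theta\big(\|\tilde F_n(\Psi\cap W_n,\tilde C)-F\|_\infty\ge cR_n\big)\ge1/10.$$

The result of [7] concerns a fixed $F$. The lower bound has a version of this kind too.

**Corollary 2.1.** *Let $(\tilde F_n)$ be tangent point estimators and $0<s_n=o(R_n)$. For every $\theta$ in a dense $G_\delta$-subset of $\Theta$ there are admissible functions $\tilde C_n$ such that $\|\tilde F_n(\Psi\cap W_n,\tilde C_n)-F\|_\infty$ is not $O(s_n)$, either in probability or almost surely.*

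**Theorem 2.2.** *For every $p\ge1$ there are $c$ and $n_0$ such that, for $n\ge n_0$, $\theta\in\Theta$ and $x\ge1$, the estimator (2.9) satisfies*

$$\|\hat F_n-F\|_\infty\le xR_n$$

*outside an event of probability at most $cx^{-p}$. This holds in version (a) for $d\ge1$, simultaneously for all admissible $\tilde C$. It holds in version (b) for $d\ge2$.*

Together the two theorems give

$$\inf_{\tilde F_n}\ \sup_{\theta\in\Theta}\ \sup_{\tilde C\text{ admissible}}\mathsf E_\theta\|\tilde F_n-F\|_\infty\asymp R_n.$$

For $d\ge2$ the minimax risk based on $\Psi\cap W_n$ alone has the same order. By the Borel–Cantelli lemma, $\|\hat F_n-F\|_\infty=O(n^\epsilon R_n)$ almost surely for every $\epsilon>0$. In version (a) this applies with the empirical covariance, on taking $\varepsilon_n=N^{-1/2}\log N$.

The last result answers the same question for Theorem 4.1 of [7].

**Theorem 2.3.** *Fix $0<\lambda_-\le\lambda_+<\infty$ and $H>1$. Let $\Theta'$ be the class of PGMs of spheres in $\mathbb R^d$ with $\lambda\in[\lambda_-,\lambda_+]$, $G(0)=0$, $G(1)=1$ and $G$ Lipschitz with constant $H$. Put*

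$$R_n'=(\log N/N)^{1/3}\quad\text{for }d\le2,\qquad R_n'=N^{-1/(d+1)}\quad\text{for }d\ge3.$$

*With $G$, $R_n'$, $\Theta'$ in place of $F$, $R_n$, $\Theta$, Theorem 2.1 holds for $O=\Theta'$, and a suitable tangent point estimator satisfies the assertion made for version (a) in Theorem 2.2.*

## 3. An Information Inequality for the Exposed Tangent Points

In this section $G$ need not be of the form (1.1). Constants depend only on $d$, $p$ and an upper bound $\lambda_+$ for $\lambda$.

The score of a statistic is the conditional expectation of the score of the complete data, see [10]. We cannot compute this expectation given $\Psi$, but the following local average is small enough. Let $M$ be the number of points of $\eta$ in $B_d(o,2+\sqrt d)$.

**Lemma 3.1.** *Let $0<r\le1/4$, and let $G$ have a density $g$ on $(0,1)$ with $g\ge\kappa>0$ on $[r/2,2r]$. Let $\delta$ be absolutely continuous on $\mathbb R$ and zero outside $[r,2r]$, with $|\delta'|\le g$. Put $\ell=\delta'/g$. Let $D$ have DF $G$ and be independent of $\eta$, and put $\Psi^o=\Psi(\eta\cup\{(o,D)\})$.*

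*Then there is a measurable $\xi=\xi(D,\eta)$ with $|\xi|\le1$, depending only on $D$ and the marked points in $B_d(o,2)$, such that*

$$\mathsf E[f(\Psi^o)\ell(D)]=\mathsf E[f(\Psi^o)\xi]\tag{3.1}$$

*for all bounded measurable $f$, and such that, for every $p\ge0$,*

$$\mathsf E[\xi^2e^{pM}]\lesssim\frac{r^{d-2}}\kappa\int\delta^2.\tag{3.2}$$

**Proof of Lemma 3.1.** For a configuration $\zeta$ and $0\le s<1$, let $b(s,\zeta)$ be the smallest value $\tau(y)\in(s,1)$ among the points $y$ of $\zeta$. Put $b(s,\zeta)=1$ if there is none.

*Step 1: construction.* Let $E_0=\{D<b(0,\eta)\}$. This is the event that $K(o,D)$ covers no point of $\eta$. On $E_0$ put

$$\xi=\delta(b)/G(b),\qquad b=b(0,\eta),$$

which is the $G$-average of $\ell$ over $(0,b)$. The configuration $\Psi(\eta\cup\{(o,t)\})$ is the same for all $t<b$.

Outside $E_0$, let $(z,S)\in\eta$ have the largest value $\tau(z)\le D$. Write $z=s\omega$ as in (2.1), and put $\zeta=\eta\setminus\{(z,S)\}$. Then $s\le D<b(s,\zeta)$. We keep $\zeta$, $\omega$ and $S$ fixed and average over $s$ and $D$.

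Let $Z=Z(\zeta,\omega,S)$ consist of all $s'\in(0,1)$ such that some point $y$ of $\zeta$ satisfies

$$\tau(y)=s'\qquad\text{or}\qquad y\in\partial K(s'\omega,S).\tag{3.3}$$

Each $y$ contributes at most three numbers, and none if $\|y\|>2$. On each component $I$ of $(0,1)\setminus Z$, the function $b(\cdot,\zeta)$ has a constant value $b_I\ge\sup I$. Define the cell

$$\mathcal T_I=\{(s',t):s'\in I,\ s'\le t<b_I\}.$$

The configuration $\Psi(\zeta\cup\{(s'\omega,S),(o,t)\})$ is constant on $\mathcal T_I$, for the following reasons.

- The point $s'\omega$ is always covered by $K(o,t)$.
- The points of $\zeta$ covered by $K(o,t)$ are those with $\tau(y)\le\inf I$.
- The points of $\zeta$ covered by $K(s'\omega,S)$ do not change, since none crosses its boundary. This sphere never contains $o$.
- The spheres of $\zeta$ do not move.

The mass of $\mathcal T_I$ under $s^{d-1}ds\,G(dt)$, and the average of $\ell(t)$ over it, are

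$$m_I=\int_I(G(b_I)-G(s))s^{d-1}ds,\qquad\ell_I=\frac1{m_I}\int_I(\delta(b_I)-\delta(s))s^{d-1}ds.$$

Put $\xi=\ell_I$, where $I$ contains $\tau(z)$. On the null event that $z$ is not unique or $\tau(z)\in Z$, put $\xi=0$. The bound $|\xi|\le1$ and the asserted locality follow from the construction.

*Step 2: proof of (3.1).* For measurable $\Phi$ that is bounded or nonnegative, Mecke's formula gives

$$\mathsf E[\Phi(D,\eta);E_0^c]=\lambda\,\mathsf E\iint\sum_I\iint_{\mathcal T_I}\Phi\big(t,\eta\cup\{(s\omega,S)\}\big)\,s^{d-1}ds\,G(dt)\ \sigma(d\omega)G(dS),\tag{3.4}$$

where the cells are formed from $Z(\eta,\omega,S)$. On each cell $f(\Psi^o)$ is constant and $\xi$ is the average of $\ell$. So the two sides of (3.1) receive the same contribution from $E_0^c$. The same holds for $E_0$, by conditioning on $\eta$.

*Step 3: proof of (3.2).* Let $\varphi\ge0$ vanish outside $(0,1)$. Uniformly in $\omega$ and $S$,

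$$\mathsf E\Big[e^{pM}\sum_y\varphi(\tau(y))\Big]\lesssim\int\varphi(s)s^{d-1}ds,\qquad\mathsf E\Big[e^{pM}\sum_{s\in Z(\eta,\omega,S)}\varphi(s)\Big]\lesssim\int\varphi,\tag{3.5}$$

where $y$ runs through the points of $\eta$. The first bound follows from Mecke's formula, (2.1) and $\mathsf Ee^{p(M+1)}\lesssim1$.

For the second bound it remains to treat the second alternative in (3.3). Apply Mecke's formula and integrate over $y$ along lines parallel to $\omega$. The lines that meet $K(o,S)$ have $(d-1)$-dimensional measure at most $1$. Such a line meets $\partial K(o,S)$ in at most two points $y_i$. The condition on $y$ then reads $y=y_i+s\omega$, with length element $\|\omega\|ds\le ds$. The integral is therefore at most $2\int\varphi$, which proves (3.5).

If $\delta(b)\ne0$, then $G(b)\ge\kappa r/2$. Hence, by (3.5),

$$\mathsf E[\xi^2e^{pM};E_0]\le\frac2{\kappa r}\mathsf E\Big[e^{pM}\sum_y\delta(\tau(y))^2\Big]\lesssim\frac{r^{d-2}}\kappa\int\delta^2.$$

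For the cells, put $v_I=\int_Is^{d-1}ds$. Then

$$m_I\ell_I^2\le\frac{2\delta(b_I)^2v_I^2}{m_I}+\frac2{m_I}\Big(\int_I\delta(s)s^{d-1}ds\Big)^2.\tag{3.6}$$

If the first term is nonzero, then $b_I=\tau(y)\in[r,2r]$ for some point $y$. In that case, for $s\in I$,

$$G(b_I)-G(s)\ge\frac\kappa2(b_I-s)\ge\frac\kappa2(2r)^{1-d}\int_s^{\sup I}x^{d-1}dx.$$

Thus $m_I\ge\kappa(2r)^{1-d}v_I^2/4$, and the first term is $\lesssim\kappa^{-1}r^{d-1}\delta(b_I)^2$.

For the second term let $J=I\cap(r,2r)$ be nonempty. Then

$$m_I\ge\kappa r^{d-1}\int_J(\sup J-s)\,ds=\kappa r^{d-1}|J|^2/2,$$

so this term is $\lesssim\kappa^{-1}r^{d-1}(|J|^{-1}\int_J|\delta|)^2$. If $J=(r,2r)$, the squared average is at most $r^{-1}\int\delta^2$. Otherwise $J$ has an endpoint $s\in Z$. The average is then at most $\delta^*(s)$, where $\delta^*$ is the uncentred Hardy–Littlewood maximal function of $\delta$.

There are at most $3M+1$ components, and each $s\in Z$ is an endpoint of two of them. Therefore

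$$\sum_Im_I\ell_I^2\lesssim\frac{r^{d-1}}\kappa\Big[(M+1)\sum_y\delta(\tau(y))^2+\frac1r\int\delta^2+\sum_{s\in Z}\delta^*(s)^2\Big].$$

Insert this in (3.4) with $\Phi=\xi^2e^{pM}$, noting that the added point raises $M$ by one. Now (3.2) follows from $M+1\le e^M$, (3.5) and the maximal inequality $\int(\delta^*)^2\lesssim\int\delta^2$ [13, Chapter I]. ∎

**Theorem 3.1.** *Consider two PGMs of spheres with the same intensity $\lambda\le\lambda_+$ and with diameter densities $g_0,g_1$ on $(0,1)$ such that $|g_1-g_0|\le g_0/2$. Suppose that $\delta=G_1-G_0$ vanishes outside $[r,2r]$, where $0<r\le1/4$, and that $g_0\ge\kappa>0$ on $[r/2,2r]$. Then every event $E$ determined by $\Psi\cap W_n$ satisfies*

$$\mathsf P_1(E)\le\mathsf P_0(E)^{1/e}\exp\Big\{c(d,\lambda_+)\,N\,\frac{r^{d-2}}\kappa\int\delta^2\Big\}.$$

**Proof of Theorem 3.1.** For $0\le a\le1$ let $\mathsf P_a$ correspond to the density $g_a=g_0+a\delta'\ge g_0/2$. Put $\ell_a=\delta'/g_a$ and $P(a)=\mathsf P_a(E)$.

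The event $E$ depends only on the marked points in $W^+=[-1,n+1]^d$. Their law under $\mathsf P_a$ has the positive density $\prod(1+a\ell_0(t))$ with respect to their law under $\mathsf P_0$. We may therefore assume that $P(a)>0$ for all $a$. Dominated convergence gives

$$P'(a)=\mathsf E_a\Big[1_E\sum_{(x,t)\in\eta,\ x\in W^+}\ell_a(t)\Big].$$

Apply Lemma 3.1 to $g_a$, with $\kappa/2$ in place of $\kappa$. For $(x,t)\in\eta$, let $\xi_x$ be $\xi$ evaluated at $t$ and at the configuration $\eta\setminus\{(x,t)\}$ shifted by $-x$. Divide $W^+$ into unit cubes $Q$, and put $U_Q=\sum_{x\in Q}\xi_x$ and $U=\sum_QU_Q$. By Mecke's formula, stationarity and (3.1),

$$P'(a)=\mathsf E_a[1_EU],\qquad\mathsf E_aU_Q=\lambda\int\delta'=0.$$

The cubes split into $p=5^d$ classes, within each of which the $U_Q$ are independent. If $Q$ contains $M_Q$ points, then $|U_Q|\le M_Q$ and $U_Q^2\le M_Q\sum_{x\in Q}\xi_x^2$. Hölder's inequality and $e^y\le1+y+y^2e^{|y|}$ give

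$$\log\mathsf E_ae^U\le\frac1p\sum_Q\log\mathsf E_ae^{pU_Q}\le p\sum_Q\mathsf E_a\Big[e^{(p+1)M_Q}\sum_{x\in Q}\xi_x^2\Big].$$

By Mecke's formula and (3.2), this is at most $\mathcal I:=cNr^{d-2}\kappa^{-1}\int\delta^2$. Jensen's inequality now yields

$$(\log P)'(a)=\mathsf E_a[U\mid E]\le\log\mathsf E_a[e^U\mid E]\le\mathcal I-\log P(a).$$

Hence $e^a(\log P(a)-\mathcal I)$ is nonincreasing, and $\log P(1)\le\mathcal I+e^{-1}\log P(0)$. ∎

## 4. Deviation Bounds for Sums over Pairs of Tangent Points

As in [7], we split our sums into independent blocks and use the following inequality.

**Lemma 4.1** (Fuk and Nagaev [2]). *For $p\ge2$ there are $c_1,c_2>0$, depending only on $p$, such that independent centred variables $Y_i$ with finite $p$-th moments satisfy*

$$\mathsf P\Big(\Big|\sum Y_i\Big|\ge x\Big)\le2\exp\Big\{-\frac{c_1x^2}{\sum\mathsf EY_i^2}\Big\}+c_2x^{-p}\sum\mathsf E|Y_i|^p,\qquad x>0.$$

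For $f$ as in the definition of $T_n$ put

$$v(f)=N^{-1}\int f(z)^2G(\tau(z))\,dz,\qquad s(f)=N^{-1}\|f\|_\infty.$$

**Lemma 4.2.** *For $p\ge2$, $n\ge7$ and $x>0$,*

$$\mathsf P(|T_n(f)-\mathsf ET_n(f)|\ge x)\lesssim\exp\{-cx^2/v(f)\}+v(f)s(f)^{p-2}x^{-p}.$$

*The constants depend only on $d$, $p$ and an upper bound for $\lambda$.*

**Proof of Lemma 4.2.** For a unit cube $Q$ let $Y_Q=\sum_{x\in\Psi\cap Q}\sum_{y\in\Psi}f(y-x)$. Let $M'$ count the points of $\eta$ within distance $3$ of $Q$. The sum has at most $(M')^2$ nonzero terms. If $(x,t)\in\eta$ and $y$ is exposed, then $t<\tau(y-x)$. Hence Mecke's formula for pairs gives

$$\mathsf E|Y_Q|^p\le\lambda^2\,\mathsf E(M'+2)^{2p-2}\int|f(z)|^pG(\tau(z))\,dz.$$

Since $Y_Q$ depends only on the marked points within distance $4$ of $Q$, the cubes in $[3,n-3)^d$ split into $9^d$ classes of independent variables. Apply Lemma 4.1 to each class, using the last bound for the orders $2$ and $p$. ∎

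Put $e_n(t)=h^{-\alpha/4}/\Lambda_t$. By (2.7), $e_n(t)\lesssim h^{\alpha/4}$ for $t\ge h$. Let $\vartheta=1$ in version (a), and $\vartheta=\lambda^2$ in version (b).

**Lemma 4.3.** *For large $n$, uniformly on $\Theta$, the inequality*

$$|\vartheta w(t)/\hat w(t)-1|\le e_n(t)\qquad\text{for all }t\in[h,3]\tag{4.1}$$

*holds in version (a) for every admissible $\tilde C$. In version (b) it fails with probability $O(N^{-p})$, for every $p$.*

**Proof of Lemma 4.3.** Since $\vartheta w\asymp1$ and $e_n\to0$ uniformly on $[h,3]$, it suffices to show that $|\hat w-\vartheta w|=o(e_n)$ uniformly there. In version (a) this follows from $|\hat w-w|\lesssim\varepsilon_n=o(N^{-1/2}h^{-\alpha/4})$.

Consider version (b). Under surface measure on the unit hemisphere, $\langle u,e\rangle$ has density $\gamma$. The directions $e$ with $1\le\tau(se)<\infty$ are those with $0<\langle u,e\rangle\le s$. They have measure $\Gamma(s)\asymp s$ for $0<s\le3$. Consequently

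$$w(t)=\int_0^1\gamma(v)v^dq_0(tv)\,dv,\qquad\mathsf ET_n(f^{(t)})=\lambda^2\int_0^1\min\{\gamma(v),\Lambda_t\}v^dq_0(tv)\,dv.$$

From $\gamma(v)\lesssim(1-v)^{-1/2}$ we obtain, for $h\le t\le3$,

$$|\mathsf ET_n(f^{(t)})-\lambda^2w(t)|\lesssim\Lambda_t^{-1},\qquad v(f^{(t)})\lesssim\Lambda_t^{-2}\log N,\qquad s(f^{(t)})\lesssim\Lambda_t^{-1}.$$

By Lemma 4.2 with a moment order $p'$, a deviation of $T_n(f^{(t)})$ from its mean by $h^{-\alpha/8}/\Lambda_t$ has probability

$$O\big(\exp\{-ch^{-\alpha/4}/\log N\}+h^{\alpha p'/8}\log N\big).$$

This is $O(N^{-p-1})$ if $p'$ is large. Take a union bound over the at most $3N$ grid points in $[h,3]$. Outside the exceptional event, the Lipschitz continuity of $w$ gives

$$|\hat w(t)-\lambda^2w(t)|\lesssim h^{-\alpha/8}/\Lambda_t+1/N=o(e_n(t)).\qquad∎$$

## 5. Proofs of the Main Theorems

We begin with a variant of the usual reduction to testing, see [14, Chapter 2].

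**Lemma 5.1.** *Let $m\ge2$, and let the models $\theta_0,\dots,\theta_m$ have covariances $C_j$ and target functions $F_j$. Suppose that, for $1\le i,j\le m$ with $i\ne j$,*

$$\|F_i-F_j\|_\infty\ge2s,\qquad\|C_j-C_0\|_\infty<\varepsilon_n,\qquad\mathsf P_j(E)\le m^{1/10}\,\mathsf P_0(E)^{1/e}$$

*for all events $E$ determined by $\Psi\cap W_n$. Then every tangent point estimator satisfies $\mathsf P_j(\|\tilde F_n(\Psi\cap W_n,C_0)-F_j\|_\infty\ge s)\ge1/10$ for some $j\ge1$, and $C_0$ is admissible for $\theta_j$.*

**Proof of Lemma 5.1.** The events $E_j=\{\|\tilde F_n(\Psi\cap W_n,C_0)-F_j\|_\infty<s\}$ are disjoint, so $\mathsf P_0(E_j)\le1/m$ for some $j$. For this $j$ we have $\mathsf P_j(E_j)\le m^{1/10-1/e}\le2^{-1/4}<9/10$. ∎

**Proof of Theorem 2.1.** Here constants may also depend on $O$, but not on the small number $a>0$ chosen below.

*Step 1: a base point.* Choose $(\mu_*,F_*)\in O$ with $\mu_-<\mu_*<\mu_+$ and

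$$F_*(s)=(1-\epsilon)F(s)+\epsilon s^\alpha,\qquad0\le s\le1,$$

where $F$ satisfies Condition (H$_\alpha$) and $0<\epsilon<1$. Such pairs are dense in $\Theta$. The Hölder constant of $F_*$ is strictly less than $H$. We identify a pair $(\mu,F)$ with the measure $\nu=\mu\,dF$, and write $\nu_*=\mu_*dF_*$.

*Step 2: perturbations.* Fix a nonzero $\psi\in C^\infty(\mathbb R)$ supported in $[0,1]$, and put

$$\chi(v)=-\frac2\pi\int_0^\infty\psi'(v+y)y^{-1/2}dy.$$

This function is smooth and vanishes on $[1,\infty)$. Two integrations by parts give $|\chi'(v)|\lesssim(1+|v|)^{-5/2}$. By Fubini's theorem,

$$\frac12\int_x^\infty\frac{\chi(v)}{\sqrt{v-x}}\,dv=\psi(x).\tag{5.1}$$

In particular $\chi(v_*)\ne0$ for some $v_*\in(0,1)$.

Take $r=r_n$ from (2.6), so that $h\le r\le1/4$ for large $n$. Put $m=\lfloor2(r/h)^\alpha\rfloor$. Then $m\ge2$ and $\log m\asymp\log(er/h)$. For $1\le j\le m$ let

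$$v_j(s)=\frac{s^2-r^2(1+2(j-1)/m)}{rh}.$$

Note that $v_j-v_{j+1}=2r/(mh)\ge1$ and $v_j(2r)\ge1$. Define signed measures $\pi_j$ on $(0,2r]$ by

$$\pi_j((s,\infty))=ah^\alpha\chi(v_j(s)),\qquad s\ge0.$$

Our hypotheses are the positive measures

$$\nu_0=\nu_*+2\sum_{i=1}^m|\pi_i|,\qquad\nu_j=\nu_0+\pi_j.$$

Let $\mu_j$ be the total mass of $\nu_j$, and let $F_j$ be the DF of $\nu_j/\mu_j$.

We claim that $\sum_i|\pi_i|(I)\lesssim al^\alpha$ for every interval $I\subset[0,2r]$ of length $l$. The density of $\sum_i|\pi_i|$ is

$$\lesssim ah^{\alpha-1}\sum_i(1+|v_i(s)|)^{-5/2}\lesssim ah^{\alpha-1},$$

which settles the case $l\le h$. For $l>h$, the intervals $v_i(I)$ have length at most $4l/h$ and are successive translates by $2r/(mh)$. No point lies in more than $1+2lm/r$ of them. Since $\chi'$ is integrable and $l\le2r$,

$$\sum_i|\pi_i|(I)\lesssim ah^\alpha(1+lm/r)\lesssim a(h^\alpha+lr^{\alpha-1})\lesssim al^\alpha.$$

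It follows that $|\mu_j-\mu_*|+\|F_j-F_*\|_\infty\lesssim a$, and that the Hölder constant of $F_j$ exceeds that of $F_*$ by at most $O(a)$. So all hypotheses belong to $O$ if $a$ is small, independently of $n$.

*Step 3: separation.* Let $1\le i<j\le m$, and put $\bar\nu_j(s)=\nu_j((s,\infty))=\mu_j(1-F_j(s))$. We have $\bar\nu_i(1/2)=\bar\nu_j(1/2)\gtrsim1$. This implies $|\mu_i-\mu_j|\lesssim\|F_i-F_j\|_\infty$, and hence $\|\bar\nu_i-\bar\nu_j\|_\infty\lesssim\|F_i-F_j\|_\infty$.

At the point $s$ with $v_j(s)=v_*$ we have $v_i(s)\ge1$, so $|\bar\nu_i(s)-\bar\nu_j(s)|=ah^\alpha|\chi(v_*)|$. Therefore

$$\|F_i-F_j\|_\infty\gtrsim aR_n.\tag{5.2}$$

*Step 4: the sections.* By Fubini's theorem and (5.1),

$$\int_t^\infty\sqrt{s^2-t^2}\,\pi_j(ds)=\int_t^\infty\frac{s\,\pi_j((s,\infty))}{\sqrt{s^2-t^2}}\,ds=ah^\alpha\sqrt{rh}\ \psi(v_j(t)).$$

This vanishes at $t=0$, so all hypotheses have the same section intensity $\lambda$. By (1.1), the difference $\delta_j=G_j-G_0$ is supported in a subinterval of $[r,2r]$ of length at most $h$, and $|\delta_j|\lesssim ah^\alpha\sqrt{rh}$.

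Since $|\pi_j|\le\nu_0/2$, (1.1) also gives $|g_j-g_0|\le g_0/2$. Moreover, for $t\in[r/2,2r]$,

$$g_0(t)\gtrsim t\int_t^1s^{\alpha-2}ds\gtrsim r^\alpha L(r).$$

By (2.5) and (2.6), the exponent in Theorem 3.1 is therefore

$$\lesssim a^2Nh^{2\alpha+2}\,\frac{r^{d-1-\alpha}}{L(r)}\lesssim a^2\log m.$$

We fix $a$ so small that it is at most $(\log m)/10$.

Finally, the volume in (2.2) has a derivative in $t$ that is $\lesssim t^{d-1}$, uniformly in $z$. Also $C(z)=1-2q(o)+q(z)$. Integration by parts gives

$$\|C_j-C_0\|_\infty\lesssim\int|\delta_j(t)|t^{d-1}dt.\tag{5.3}$$

By (2.5) and (2.6), the right-hand side is

$$\lesssim h^{\alpha+3/2}r^{d-1/2}\lesssim(h\log N/N)^{1/2}=o(\varepsilon_n).$$

Lemma 5.1 and (5.2) complete the proof. ∎

**Proof of Corollary 2.1.** For $i\ge1$ let $\Theta_i$ be the set of all $\theta$ such that

$$\mathsf P_\theta\big(\|\tilde F_n(\Psi\cap W_n,\tilde C)-F\|_\infty>is_n\big)\le1/20$$

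for all $n\ge i$ and all admissible $\tilde C$. By Theorem 2.1, $\Theta_i$ has empty interior.

We show that $\Theta_i$ is closed. The kernel $t\mapsto t(s^2-t^2)^{-1/2}1\{t<s\}$ in (1.1) depends continuously on $s\in[0,1]$ as an element of $L^1(0,1)$. Hence $\theta\mapsto\lambda g$ is continuous in $L^1$. So the law of $\Psi\cap W_n$ is continuous in total variation, and $C$ is continuous in the supremum norm. Condition (Cov), the displayed event and the failure of the displayed bound are all expressed by strict inequalities. Thus a pair $(n,\tilde C)$ that excludes $\theta$ from $\Theta_i$ also excludes a neighbourhood of $\theta$.

By Baire's theorem, the complement of $\bigcup_i\Theta_i$ is a dense $G_\delta$-set. For $\theta$ in this set there are $n_1<n_2<\cdots$ and admissible $\tilde C_{n_i}$ for which the error exceeds $is_{n_i}$ with probability greater than $1/20$. Put $\tilde C_n=C$ for the other $n$. Then the error divided by $s_n$ is not bounded in probability, and hence not almost surely bounded. ∎

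**Proof of Theorem 2.2.** We may assume $p\ge6$. For $0<t\le1$, (1.1) gives

$$\Delta G(t)\le\int\min\{s,t^2/s\}\,dF(s)\le t^2\Big(1+\int_t^1F(s)s^{-2}ds\Big).$$

Hence

$$G(t)\lesssim t^{1+\alpha}L(t),\qquad0<t\le3.\tag{5.4}$$

*Step 1: bias.* Fix $j$ and put $r=jh$. Integration by parts, the fact that $G=1$ on $[1,3]$, and Fubini's theorem yield

$$V_j:=\int\phi_jG=\int A_j\,dG=\int_0^1k(v)\,V\big(\sqrt{r^2+l_jv}\big)\,dv.$$

The argument of $V$ lies in $[r,r+h]$. By (1.2),

$$V_j=\frac\pi{2\Delta}(1-F(s))+O(h^\alpha)\qquad\text{for }|s-jh|\le h.\tag{5.5}$$

*Step 2: fluctuations.* The function $A$ is smooth and vanishes on $(-\infty,0]$, and $|A'(y)|\lesssim(1+y)^{-3/2}$ for $y\ge0$. For $t\ge r\ge h$ we have $l_j+t^2-r^2\ge t(t-r+h)$. Also $A_j(2)\le1$ for $h\le1/2$. Therefore

$$|\phi_j(t)|\lesssim t^{-1/2}(t-r+h)^{-3/2}\,1\{r\le t\le3\}.\tag{5.6}$$

Put $f_j=\phi_j(\tau)/(\tau^{d-1}w(\tau))$, so that $\mathsf ET_n(f_j)=\lambda^2V_j$ by (2.8). From (5.6) and (2.7),

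$$s(f_j)\lesssim N^{-1}h^{-d-1}j^{1/2-d}\lesssim R_nj^{-1/2}.\tag{5.7}$$

For $t\ge r$ we have $t^{1+\alpha-d}L(t)\le r^{1+\alpha-d}L(r)\,t/r$ and $t/r\le(t-r+h)/h$. Hence (5.4), (5.6) and (2.5) give

$$v(f_j)\lesssim\frac1N\int_r^3\frac{t^{1+\alpha-d}L(t)}{(t-r+h)^3}\,dt\lesssim\frac{r^{1+\alpha-d}L(r)}{Nh^2}\lesssim\frac{R_n^2}{\log(ej)}.\tag{5.8}$$

By Lemma 4.2, for $x$ above a constant,

$$\mathsf P\Big(\max_j|T_n(f_j)-\mathsf ET_n(f_j)|\ge xR_n\Big)\lesssim\sum_{j\ge1}\big[(ej)^{-cx^2}+x^{-p}j^{1-p/2}\big]\lesssim x^{-p}.\tag{5.9}$$

After enlarging the constant, the final bound holds for all $x\ge1$.

*Step 3: the estimated weight.* Put $f_j^*=|f_j|e_n(\tau)$. Whenever (4.1) holds,

$$|\vartheta\hat V_j-T_n(f_j)|\le T_n(f_j^*).$$

For large $n$ we have $f_j^*\le|f_j|$, so (5.9) also holds for the $f_j^*$. Moreover, by (2.8), (5.4) and (5.6),

$$\mathsf ET_n(f_j^*)\lesssim\frac{h^{-\alpha/4}}{\sqrt N}\int_r^3\frac{t^{\alpha-d/2}L(t)}{(t-r+h)^{3/2}}\,dt\lesssim\frac{h^{-\alpha/4-1/2}}{\sqrt N}\big(1+h^{\alpha-d/2}\big)\log N.$$

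By (2.7) this is $\lesssim h^{5\alpha/4}\log N=o(R_n)$.

Thus, outside an event of probability $O(x^{-p}+N^{-p})$ that does not depend on $\tilde C$,

$$\max_j|\vartheta\hat V_j-\lambda^2V_j|\le3xR_n.$$

Together with (5.5), used also for $j=1$ and $s=0$, this gives

$$\frac{2\Delta\vartheta}{\pi\lambda^2}\hat V_{j(s)}=1-F(s)+O(xR_n),\qquad\frac{2\Delta\vartheta}{\pi\lambda^2}\hat V_1=1+O(xR_n).$$

If $xR_n$ is below a small constant, division yields $\|\hat F_n-F\|_\infty\lesssim xR_n$. Otherwise this bound holds because the error is at most $1$. For the same reason only $x\le1/R_n\le N$ matters, so the term $N^{-p}$ can be absorbed into $x^{-p}$. Rescaling $x$ finishes the proof. ∎

**Proof of Theorem 2.3.** Now put $h=R_n'$. Then

$$Nh^3\asymp\max_{h\le r\le1}r^{2-d}\log(er/h).\tag{5.10}$$

The order of the maximum is attained at $r=1/4$ for $d\le2$, and at $r=h$ for $d\ge3$.

For the lower bound take this $r$, any fixed $\lambda\in[\lambda_-,\lambda_+]$, and $m=\lfloor2r/h\rfloor$. On $[0,1]$ put $G_0(t)=t$ and

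$$G_j(t)=t+ah\,\psi\big(2(t-r)/h-j+1\big),\qquad1\le j\le m.$$

For small $a$ these models belong to $\Theta'$ and satisfy the assumptions of Theorem 3.1 with $\kappa=1$. The exponent there is $\lesssim a^2Nr^{d-2}h^3\lesssim a^2\log m$. The perturbations are nonzero on disjoint intervals, so $\|G_i-G_j\|_\infty\gtrsim ah$ for $i\ne j$. By (5.3),

$$\|C_j-C_0\|_\infty\lesssim h^2r^{d-1}\lesssim(h\log N/N)^{1/2}=o(\varepsilon_n).$$

Lemma 5.1, with targets $G_j$, gives the lower bound.

For the upper bound take $\phi_0=1_{(2,3]}$ and $\phi_j=h^{-1}1_{[jh,(j+1)h]}$ for $1\le j\le1/h$. Define $f_j$ and $\hat V_j$ as before, using version (a). Let $\hat G_n(s)=\hat V_{j(s)}/\hat V_0$, truncated to $[0,1]$. By (2.8), $\mathsf ET_n(f_0)=\lambda^2$ and $\mathsf ET_n(f_{j(s)})=\lambda^2G(s)+O(h)$.

For $j\ge1$, the bound $G(t)\le Ht$ and (5.10) give

$$v(f_j)\lesssim\frac{(jh)^{2-d}}{Nh}\lesssim\frac{h^2}{\log(ej)},\qquad s(f_j)\lesssim\frac{(jh)^{1-d}}{Nh}\lesssim\frac hj.$$

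Also $v(f_0)+s(f_0)\lesssim1/N\lesssim h^2$. So (5.9) holds with $h$ in place of $R_n$ and with $j=0$ included. Since $\phi_j\ge0$, we have $\hat V_j=(1+O(\varepsilon_n))T_n(f_j)$ for every admissible $\tilde C$, and $\varepsilon_n=o(h)$. Division, as in the preceding proof, completes the argument. ∎

## 6. Concluding Remarks

The values in (2.6) show which spheres are hardest to count. For linear sections they have diameters of order one. For $d>1+\alpha$ they have diameters of order $h_n$: a small sphere seldom covers another tangent point, so its size leaves little trace in $\Psi$. Planar sections with Lipschitz continuous $F$ are the critical case, where the intermediate size $\sqrt{h_n}$ produces the second logarithm. All hypotheses in our lower bounds share the same $\lambda$, so knowing the section intensity does not improve the minimax rates.

The lower bounds concern one direction $u$, and they use nothing about $\tilde C$ except its accuracy. They do not apply to procedures that measure the curvature of $\partial\Xi$ or exploit the fine structure of the empirical covariance. Nor do they apply to several directions. Indeed, for $d\ge2$ the tangent points of one sphere in the directions $u$ and $-u$ differ by a multiple of $u$, which almost surely does not happen for two different spheres. Exact positions in two directions therefore reveal individual diameters.

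We have not determined the asymptotic constants, or the exact almost sure rate within the factor $n^\epsilon$. The estimator (2.9) requires knowledge of $\alpha$. We also leave open whether the covariance can be dispensed with when $d=1$.
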